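# Bursty Feedback over a Class of Multiple Access Channels: Capacity with $L$ Bursts and the Sine-Squared Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length bursty-feedback (VLBF) codes receive noiseless feedback at $L$ prescribed times. Over a point-to-point memoryless channel, neither $L$ nor these times affect capacity. We ask what $L$ bursts are worth, and when they should occur, if two transmitters share the channel. For discrete memoryless multiple access channels in which one input is determined by the other input and the output, we give the $\epsilon$-capacity region of VLBF codes in single-letter form for every $L$ and every $\epsilon\in[0,1)$. We then consider deterministic channels in which each input is determined in this way and feedback increases the sum capacity. Periodic bursts fall short of the full-feedback sum capacity by $\Theta(1/L)$. Optimally timed bursts fall short by $\Theta(1/L^2)$ if that capacity is below the total-cooperation bound; otherwise, we find the exponential rate of the shortfall. For the binary adder channel, the shortfall is $(\Lambda+o(1))/L^2$ bits with an explicit $\Lambda\approx1.367$. Attaining it requires the normalized intervals between bursts to approach a sine-squared profile.

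## I. Introduction

Half-duplex devices and packet protocols can use feedback only occasionally. Chen, Yavas, and Kostina [1] model this restriction with VLBF codes, which are the variable-length feedback codes of [2] limited to $L$ feedback times. They prove a non-asymptotic achievability bound for point-to-point channels and observe numerically that its best schedule is not periodic. They also point out the difficulty of using the finiteness of $L$ in a converse. In their setting, the capacity does not depend on the schedule.

On a multiple access channel (MAC), feedback can increase capacity. Gaarder and Wolf [3] use one round of feedback to raise the sum rate of the binary adder channel from $1.5$ to $1.5204$ bits. Cover and Leung [4] give a block Markov scheme, which loses a fraction $1/L$ of its rate when run for $L$ equal blocks. Willems [5] proves that its limit is optimal when one input is a function of the other input and the output. For the adder channel, the resulting sum capacity is $1.5823$ bits [6], [7]. For certain larger alphabets, feedback achieves the sum rate of total cooperation [8].

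Later models restrict feedback in other ways. Kramer [9] extends Willems's converse to channels that operate in blocks of fixed length, where the number of blocks is unbounded. Truong and Tan [10] study variable-length codes for the Gaussian MAC. Yavas *et al.* [11] give achievability bounds for MACs with finitely many instances of stop-feedback.

The work closest to ours is that of Kosut, Langberg, and Effros [12], in which each output goes either to the receiver or to the transmitters. For a known switching pattern, their sum capacity involves a minimum over a time instant. They achieve it by superposition on nested common messages, using a growing number of equal blocks. Our code and our sum-rate bounds have that structure. To our knowledge, no earlier work determines the capacity under a limit on the number of feedback rounds, even for the single round of [3].

In this work, we find the $\epsilon$-capacity region of VLBF codes for Willems's class of MACs (Theorem 1). For a deterministic subclass, we determine how quickly the sum capacity converges as $L$ grows (Theorem 2). For the binary adder channel, we obtain the exact constant and the shape of every asymptotically optimal schedule (Theorem 3). Throughout, the blocklength tends to infinity before $L$ does.

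The converse combines Willems's auxiliary variable, Dueck's wringing argument [13], and the change of measure of [14], [15]. The schedule analysis tracks a quantity similar to the dependence balance of [16] and ends in a discrete Wirtinger inequality [17]. An inverse-square law in the number of rounds is also known for a different problem, the information complexity of the AND function [18].

Section II defines the codes, and Section III derives the capacity region. Section IV optimizes the schedule. Section V treats the binary adder channel.

## II. Problem Statement

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$, and $x^+=\max\{x,0\}$. Logarithms have base 2, and $h$ is the binary entropy function. The index $k\in\{1,2\}$ labels a transmitter, and $\bar k=3-k$.

### B. Channel Model

A discrete memoryless MAC is a kernel $P_{Y|X_1X_2}$ with finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$.

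- It is a *Willems channel* if, for each $(x_2,y)$, at most one $x_1$ has $P_{Y|X_1X_2}(y|x_1,x_2)>0$.
- It is *cancellative* if $Y=g(X_1,X_2)$, where $g$ is onto $\mathcal Y$ and is injective in each argument when the other is fixed.

Cancellative channels are Willems channels. Examples are the adder channels $Y=X_1+X_2$ and the union channels $Y=\{X_1,X_2\}$.

Let $\mathcal P$ be the set of distributions $P=P_VP_{X_1|V}P_{X_2|V}$ with finite $V$. Define
$$
\begin{aligned}
I_k(P)&=I(X_k;Y|X_{\bar k},V), & a(P)&=I_1(P)+I_2(P),\\
c(P)&=I(X_1,X_2;Y|V), & d(P)&=I(X_1,X_2;Y).
\end{aligned}
$$
The chain rule and conditional independence give
$$I_k\le c\le\min\{a,d\}.\tag{1}$$
By the support lemma [19, App. C], $V$ needs at most $|\mathcal X_1||\mathcal X_2|+2$ values. The set of vectors $(I_1,I_2,c,d)$ is therefore compact.

With feedback after every symbol, the sum capacity of a Willems channel is [4], [5]
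$$S_\infty=\max_{P\in\mathcal P}\min\{a(P),d(P)\}.\tag{2}$$

### C. VLBF Codes

The following is the two-transmitter version of [1, Def. 1].

**Definition 1.** Fix integers $0=n_0<n_1<\dots<n_L$. Let the messages $W_1,W_2$ be independent and uniform on $[M_1],[M_2]$, and put $W=(W_1,W_2)$. An $(N,L,M_1,M_2,\epsilon)$-VLBF code consists of

1. a finite random variable $U$, independent of $W$ and known to all terminals;
2. encoders $X_{k,n}=\mathsf f_{k,n}(U,W_k,Y^{n_{j-1}})$ for $n_{j-1}<n\le n_j$;
3. a stopping time $\tau\in\{n_1,\dots,n_L\}$ of the filtration generated by $(U,Y^{n_j})$, with $\mathbb E[\tau]\le N$;
4. a decoder $\hat W=\mathsf g_\tau(U,Y^\tau)$ with $\mathbb P[\hat W\ne W]\le\epsilon$.

*Block $j$* consists of the times $n_{j-1}<n\le n_j$. Its length is $\ell_j$, and its output sequence is $\mathbf Y_j$. The last burst affects no input, so $L=1$ means no feedback, and the scheme of [3] has $L=2$.

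For $\epsilon\in(0,1)$, let $\mathcal C_L(\epsilon)$ be the closure of the set of nonnegative pairs $(R_1,R_2)$ for which such codes with $M_k\ge2^{NR_k}$ exist for all large $N$. Let $\mathcal C_L(0)=\bigcap_{\epsilon>0}\mathcal C_L(\epsilon)$, and let $S_L$ be the largest sum rate in $\mathcal C_L(0)$.

## III. Capacity Region of VLBF Codes

For $t\in[0,\infty)^L$ and $P_1,\dots,P_L\in\mathcal P$, abbreviate $a_j=a(P_j)$, $c_j=c(P_j)$, and $d_j=d(P_j)$. Define
$$\Gamma_j=\sum_{i<j}t_ia_i+t_jc_j+\sum_{i>j}t_id_i,\qquad j\in[L].\tag{3}$$

**Theorem 1.** *Fix a Willems channel, $L\ge1$, and $\epsilon\in[0,1)$. A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal C_L(\epsilon)$ if and only if some $t$ and $P_1,\dots,P_L$ satisfy*
$$t_1+(1-\epsilon)\sum_{j=2}^Lt_j\le1,\tag{4}$$
$$R_k\le\sum_{j=1}^Lt_jI_k(P_j)\quad(k=1,2),\qquad R_1+R_2\le\min_{j\in[L]}\Gamma_j.\tag{5}$$

*Proof:* The region (4)–(5) is compact. It contains its version at $\epsilon=0$ and is contained in that version scaled by $1/(1-\epsilon)$. It therefore suffices to treat $\epsilon>0$.

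*Rate allocation:* Suppose that (4)–(5) hold. Fill the earliest blocks first by setting
$$r_{k,j}=\min\Big\{t_jI_k(P_j),\,R_k-\sum_{i<j}r_{k,i}\Big\}.$$
Then $\sum_jr_{k,j}=R_k$, and
$$\rho_j\triangleq\sum_{i\ge j}(r_{1,i}+r_{2,i})=\sum_{k=1}^2\Big(R_k-\sum_{i<j}t_iI_k(P_i)\Big)^+\le t_jc_j+\sum_{i>j}t_id_i.\tag{6}$$
If both positive parts are nonzero, the inequality is $R_1+R_2\le\Gamma_j$. Otherwise, it follows from (1) and the individual bounds in (5). Set $\rho_{L+1}=0$.

*Code construction:* Fix $\theta\in(0,1)$ and take $\ell_j=\lceil\theta t_jN+\sqrt N\rceil$. Message $k$ has $L$ parts, and part $j$ has $\lfloor\theta^2Nr_{k,j}\rfloor$ bits.

In block $j$, draw an independent i.i.d. $V$-word for each joint value of the first $j-1$ parts of both messages. On each $V$-word, superpose conditionally independent $X_k$-words indexed by part $j$ of message $k$. All words in block $j$ are drawn according to $P_j$.

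After burst $j$, each transmitter decodes part $j$ of the other message by joint typicality. At time $n_L$, the receiver looks for the unique message pair whose words are jointly typical with the outputs in every block.

*Error probability analysis:* We may analyze the system in which the transmitters are given the true earlier parts. It agrees with the actual system until a transmitter first errs. Since $r_{k,j}\le t_jI_k(P_j)$, the packing lemma [19, Ch. 3] shows that such errors have vanishing probability. The true message pair passes the receiver's test with probability tending to one.

Group the wrong pairs by the first block $j$ in which they differ from the truth, and by which messages differ there. In later blocks, all their words are independent of the output. For an arbitrarily small $\xi>0$, the joint typicality lemma gives the following bounds.

- If both messages differ in block $j$, the group has at most $2^{\theta^2N\rho_j}$ members. Each passes with probability at most $2^{-\theta N(t_jc_j+\sum_{i>j}t_id_i)+\xi N}$.
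- If only message $k$ differs there, the group has at most $2^{\theta^2N(r_{k,j}+\rho_{j+1})}$ members. Each passes with probability at most $2^{-\theta N(t_jI_k(P_j)+\sum_{i>j}t_id_i)+\xi N}$.

By (1) and (6), each nonempty group contributes at most $2^{-(\theta-\theta^2)Nx+\xi N}$ for some $x>0$ independent of $\xi$. Hence some deterministic code has error probability $\epsilon_N\to0$.

As in [2], let $U$ order an early stop, here at $n_1$, with probability $\epsilon-\epsilon_N$. The error probability is then at most $\epsilon$, and (4) gives $\mathbb E[\tau]\le\theta N+o(N)$. Letting $\theta\to1$ proves achievability.

*Converse, decoding time:* Take a sequence of codes with $N\to\infty$. Let $J$ be the least index for which the event $\mathcal E=\{\tau=n_J,\hat W=W\}$ has probability not tending to zero. Pass to a subsequence on which $\mathbb P[\mathcal E]\ge2^{-K}$ for a constant $K$.

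Minimality of $J$ gives $\mathbb P[\tau<n_J]\le\epsilon+o(1)$. Thus
$$N\ge n_1+(1-\epsilon-o(1))(n_J-n_1).$$
On a further subsequence, $\ell_j/N\to t_j$ for $j\le J$. With $t_j=0$ for $j>J$, condition (4) holds.

*Converse, change of measure:* Fix a value of $U$ given which $\mathcal E$ has probability at least $2^{-K}$. Run the encoders until $n_J$ regardless of stopping, and let $\mathbb P$ now denote the resulting law. Put $\tilde{\mathbb P}=\mathbb P[\,\cdot\,|\mathcal E]$, so that $D(\tilde{\mathbb P}\|\mathbb P)\le K$.

Information quantities involving the code are henceforth computed under $\tilde{\mathbb P}$. Under this law, $W$ is a function of $Y^{n_J}$. The chain rule for divergence gives
$$H(W)\ge\log M_1M_2-K,\quad H(W_k|W_{\bar k})\ge\log M_k-K,\quad I(W_1;W_2)\le K,\tag{7}$$
$$\sum_{n\le n_J}\tilde{\mathbb E}\,D\big(\tilde{\mathbb P}_{Y_n|W,Y^{n-1}}\,\big\|\,P_{Y|X_1X_2}(\cdot|X_{1,n},X_{2,n})\big)\le K.\tag{8}$$

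Let $Z_j=(X_1^{n_{j-1}},Y^{n_{j-1}})$. Under $\mathbb P$, the probability of $(w_1,w_2,z)$ has two factors. One indicates that $w_1$ produces the inputs listed in $z$. The other is a product of channel probabilities depending only on $(w_2,z)$. The messages are thus independent given $Z_j$ under $\mathbb P$, and so
$$I(W_1;W_2|Z_j)\le\tilde{\mathbb E}\,D\big(\tilde{\mathbb P}_{W|Z_j}\,\big\|\,\mathbb P_{W_1|Z_j}\mathbb P_{W_2|Z_j}\big)\le K.\tag{9}$$

*Converse, one block:* Fix $j\le J$. Every input $X_{k,n}$ in block $j$ is a function of $(W_k,Z_j)$. This is where we use the absence of feedback inside a block.

For a set $T$ of times in the block, let $X_T$ denote both transmitters' inputs at those times. For any $n$ in the block, the chain rule gives
$$I(W_1;W_2|Z_j,X_T)\ge I(X_{1,n};X_{2,n}|Z_j,X_T)+I(W_1;W_2|Z_j,X_{T\cup\{n\}}).$$
Start with $T=\emptyset$, and add a time $n$ whenever the first term on the right exceeds $N^{-1/2}$. By (9), the process stops with $|T|\le K\sqrt N$. In particular, $H(X_T)=o(N)$.

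Let $Q$ be an independent uniform time in the block. Put $V=(Q,Z_j,X_T)$ and $(X_1,X_2,Y)=(X_{1,Q},X_{2,Q},Y_Q)$. Define
$$P_j=\tilde{\mathbb P}_V\tilde{\mathbb P}_{X_1|V}\tilde{\mathbb P}_{X_2|V}\in\mathcal P.$$
The triple $(V,X_1,X_2)$ is a function of $(Q,W,Y^{Q-1})$. Hence (8) and the choice of $T$ imply
$$H(\mathbf Y_j|W,Z_j)\ge\ell_jH(Y|V,X_1,X_2)-K,\tag{10}$$
$$D\big(\tilde{\mathbb P}_{VX_1X_2Y}\,\big\|\,P_jP_{Y|X_1X_2}\big)\le N^{-1/2}+K/\ell_j.\tag{11}$$
Subadditivity of entropy gives
$$
\begin{aligned}
H(\mathbf Y_j|W_{\bar k},Z_j)&\le H(X_T)+\ell_jH(Y|V,X_{\bar k}),\\
H(\mathbf Y_j|Z_j)&\le H(X_T)+\ell_jH(Y|V),\\
H(\mathbf Y_j)&\le\ell_jH(Y).
\end{aligned}
$$

We may evaluate the single-letter entropies here and in (10) under $P_jP_{Y|X_1X_2}$ at a total cost of $o(N)$. This is immediate if $\ell_j\le\sqrt N$. Otherwise, it follows from (11), Pinsker's inequality, and uniform continuity of entropy. The size of the alphabet of $V$ does not matter, because the two laws share their $V$-marginal and their conditional laws have a fixed finite alphabet. Subtracting (10), we obtain
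$$I(W_k;\mathbf Y_j|W_{\bar k},Z_j)\le\ell_jI_k(P_j)+o(N),\tag{12}$$
$$I(W;\mathbf Y_j|Z_j)\le\ell_jc_j+o(N),\qquad I(W,Z_j;\mathbf Y_j)\le\ell_jd_j+o(N).\tag{13}$$

*Converse, combining the blocks:* The variable $Z_j$ is a function of $(W_1,Y^{n_{j-1}})$. On a Willems channel, it is also a function of $(W_2,Y^{n_{j-1}})$. For $j\le J+1$, inequality (12) therefore gives
$$I(W_k;Z_j|W_{\bar k})=\sum_{i<j}I(W_k;\mathbf Y_i|W_{\bar k},Z_i)\le\sum_{i<j}\ell_iI_k(P_i)+o(N).\tag{14}$$
At $j=J+1$, the left side equals $H(W_k|W_{\bar k})$, which is at least $\log M_k-K$.

For $j\le J$, we also have
$$
\begin{aligned}
H(W)&\le I(W;Z_j)+I(W;\mathbf Y_j|Z_j)+\sum_{j<i\le J}I(W,Z_i;\mathbf Y_i),\\
I(W;Z_j)&\le I(W_1;Z_j|W_2)+I(W_2;Z_j|W_1)+I(W_1;W_2).
\end{aligned}
$$
Substitute (7), (13), and (14), divide by $N$, and pass to a limit by compactness. This gives the individual bounds in (5) and $R_1+R_2\le\Gamma_j$ for $j\le J$. For $j>J$, we have $\Gamma_j\ge\Gamma_J$ by (1). ∎

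## IV. Optimal Feedback Schedules

A *schedule* is a probability vector $t$ of relative block lengths. Define
$$S(t)=\max_{P_1,\dots,P_L}\ \min_{j\in[L]}\Gamma_j.\tag{15}$$
Since $\Gamma_L\le\sum_jt_ja_j$, Theorem 1 gives $S_L=\max_tS(t)$. In particular, $S_1=\max_Pc(P)$.

For $L\ge2$, condition (4) places the largest sum rate in $\mathcal C_L(\epsilon)$ between $S_{L-1}/(1-\epsilon)$ and $S_L/(1-\epsilon)$. We therefore concentrate on $\epsilon=0$.

We first rewrite the gap to $S_\infty$. Mixing two distributions by appending a coin to $V$ is linear in $a$ and concave in $d$. The set of points dominated by some $(a(P),d(P))$ is thus convex. By (2), it misses $(S_\infty,\infty)^2$. Separation gives a $\mu\in[0,1]$ such that
$$\Delta(P)\triangleq S_\infty-\mu a(P)-(1-\mu)d(P)\ge0\quad\text{for all }P\in\mathcal P.$$
Also put $\delta=a-d$ and $e=d-c=I(V;Y)$.

Given a schedule and distributions, let $R=\min_j\Gamma_j$ and
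$$b_j=\sum_{i\le j}t_ia_i+\sum_{i>j}t_id_i-R,\qquad0\le j\le L.$$
These numbers are nonnegative by (1), and they satisfy
$$b_j-b_{j-1}=t_j\delta_j,\qquad t_je_j\le b_{j-1},\tag{16}$$
$$G\triangleq S_\infty-R=\sum_jt_j\Delta_j+(1-\mu)b_0+\mu b_L.\tag{17}$$
Conversely, any numbers $b_j$ satisfying (16) give $\min_j\Gamma_j\ge\sum_jt_jd_j-b_0$. The right side of (17) is then an upper bound on $S_\infty-S(t)$.

One can read $b_j$ as a backlog of information known to both transmitters but not yet to the receiver. A long cooperative block needs a large backlog. Building the backlog up and draining it both cost rate. The next two lemmas solve this tradeoff when the cost is quadratic in $\delta$.

**Lemma 1.** *Let $\kappa,e_0>0$. Suppose that for every $x$ near zero, some $P$ has $\delta(P)=x$, $\Delta(P)\le\kappa x^2$, and $e(P)\le e_0$. Then*
$$\limsup_{L\to\infty}L^2(S_\infty-S_L)\le4\pi^2\kappa e_0^2.$$

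*Proof:* Let $m=\lceil L^{1/4}\rceil$, and set
$$\phi_j=\sqrt\beta\,\sin\frac{\pi(j+m)}{L+2m},\qquad b_j=\phi_j^2,\qquad t_j=\frac{b_{j-1}}{e_0}.$$
Choose $\beta$ so that $\sum_jt_j=1$; then $\beta\sim2e_0/L$.

Uniformly in $j$, we have $\phi_j/\phi_{j-1}=1+O(1/m)$. Hence $(b_j-b_{j-1})/t_j=O(1/m)$, and for large $L$ the hypothesis supplies a $P_j$ with this value of $\delta_j$. Now (16) holds, and
$$\sum_jt_j\delta_j^2=e_0\sum_j(\phi_j-\phi_{j-1})^2\Big(1+\frac{\phi_j}{\phi_{j-1}}\Big)^2\sim4e_0\,\beta\,\frac{\pi^2}{L^2}\,\frac L2\sim\frac{4\pi^2e_0^2}{L^2}.$$
Finally, $b_0=b_L=O(m^2/L^3)=o(L^{-2})$. Apply (17). ∎

**Lemma 2.** *Let $0<\mu<1$ and $\kappa,e_0>0$. Suppose that the maximum in (15) is always attained within a family $\mathcal P'\subseteq\mathcal P$. Suppose also that, as $\Delta\to0$ within $\mathcal P'$,*
$$\Delta\ge(\kappa-o(1))\delta^2,\qquad e\ge e_0-o(1).$$
*Then every sequence of schedules satisfies*
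$$\liminf_{L\to\infty}L^2(S_\infty-S(t))\ge4\pi^2\kappa e_0^2.$$
*If $L^2(S_\infty-S(t))$ converges to this bound, then*
$$\sum_{j=1}^L\Big|t_j-\frac2L\sin^2\frac{\pi j}L\Big|\to0.\tag{18}$$

*Proof:* Choose optimal $P_j\in\mathcal P'$. It suffices to consider subsequences with $G=O(L^{-2})$.

Call block $j$ *good* if $\Delta_j<L^{-1/2}$ and *bad* otherwise. By (17), the bad blocks have total length $O(L^{-3/2})$, and $b_0,b_L=O(L^{-2})$. Define $\phi_j\ge0$ by
$$\phi_j^2=b_0+\sum_{i\text{ bad}}t_i|\delta_i|+\sum_{i\le j,\ i\text{ good}}t_i\delta_i.$$
Since $\delta$ is bounded, $b_j\le\phi_j^2\le b_j+O(L^{-3/2})$. In particular, $\phi_0^2,\phi_L^2=O(L^{-3/2})$.

On good blocks, $\delta_j=o(1)$ uniformly. Thus (16) gives
$$\min\{\phi_{j-1}^2,\phi_j^2\}\ge(e_0-o(1))t_j.\tag{19}$$
For a good block with $t_j>0$, it follows that
$$(\phi_j-\phi_{j-1})^2=\frac{t_j^2\delta_j^2}{(\phi_j+\phi_{j-1})^2}\le(1+o(1))\frac{t_j\Delta_j}{4\kappa e_0}.$$
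On all other blocks, $\phi_j=\phi_{j-1}$. Write $E(\phi)=\sum_j(\phi_j-\phi_{j-1})^2$. Summing the last bound and (19) yields
$$E(\phi)\le(1+o(1))\frac G{4\kappa e_0},\qquad\|\phi\|_2^2\ge e_0-o(1).\tag{20}$$

Obtain $\psi$ from $\phi$ by subtracting the affine sequence with the same endpoints. Then $\psi_0=\psi_L=0$, $E(\psi)\le E(\phi)$, and $\|\phi-\psi\|_2^2=O(L^{-1/2})$.

On sequences vanishing at both endpoints, the form $E$ has eigenvectors $(\sin(\pi ij/L))_j$ with eigenvalues $4\sin^2(\pi i/2L)$, for $i\in[L-1]$. Hence
$$E(\psi)\ge4\sin^2\Big(\frac\pi{2L}\Big)\|\psi\|_2^2\ge(1-o(1))\frac{\pi^2e_0}{L^2}.\tag{21}$$
Together with (20), this proves the lower bound.

Suppose that the bound is attained. Both inequalities in (21) are then asymptotically tight, so $\|\psi\|_2^2\to e_0$. Every other eigenvalue is at least $4-o(1)$ times the first. Hence $\psi$, and therefore $\phi$, is within $o(1)$ in Euclidean norm of $\pm\sqrt{2e_0/L}\,\sin(\pi j/L)$.

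By Cauchy–Schwarz, (18) holds with $\phi_{j-1}^2/e_0$ in place of $t_j$. By (19) and the bound on the bad blocks, $\sum_j(t_j-\phi_{j-1}^2/e_0)^+\to0$. Both sequences have sum $1+o(1)$, so their $\ell^1$ distance vanishes. This proves (18). ∎

We now apply the lemmas to cancellative channels, whose sum capacity under total cooperation is $\log|\mathcal Y|$.

**Theorem 2.** *Consider a cancellative channel with $S_1<S_\infty$. As $L\to\infty$, the following hold.*

1. *If $S_\infty<\log|\mathcal Y|$, then $S_\infty-S_L=\Theta(L^{-2})$.*
2. *If $S_\infty=\log|\mathcal Y|$, then $(S_\infty-S_L)^{1/L}\to1/\gamma$, where*
$$\gamma=\max_{P:\,d(P)=\log|\mathcal Y|}\frac{a(P)-c(P)}{d(P)-c(P)}\ge1.$$
3. *In both cases, the periodic schedule has $S_\infty-S(\frac1L,\dots,\frac1L)=\Theta(L^{-1})$.*

*Proof:* Here $a=H(X_1|V)+H(X_2|V)$ and $d=H(Y)$. Let $P^*$ attain (2), with values of $V$ of probability zero removed.

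*Part 1, the optimizer:* Both $\max d=\log|\mathcal Y|$ and $\max a=\log|\mathcal X_1||\mathcal X_2|\ge\log|\mathcal Y|$ exceed $S_\infty$. Therefore $0<\mu<1$. It follows that $a(P^*)=d(P^*)=S_\infty$ and $\Delta(P^*)=0$.

Every conditional input distribution of $P^*$ has full support. Otherwise, mix one of them with weight $s$ on a missing letter. This raises $a$ by order $s\log(1/s)$ and, by concavity, lowers $d$ by at most $O(s)$. For small $s$, it contradicts $\Delta\ge0$. Consequently, $P_Y^*$ also has full support.

*Part 1, achievability:* Replace every conditional input distribution by $(1-s)P^*_{X_k|V}+s\cdot\mathrm{uniform}$. This is valid on an open interval containing $[0,1]$, and $a$ and $d$ are smooth there.

The function $a(s)$ is concave and $a(1)>a(0)$, so $a'(0)>0$. The function $\Delta(s)$ has a minimum at zero, so $\Delta'(0)=0$ and $\Delta(s)=O(s^2)$. The identity $\Delta=S_\infty-a+(1-\mu)\delta$ now gives $\delta'(0)>0$. Thus Lemma 1 applies with some finite $\kappa$ and $e_0=\log|\mathcal Y|$.

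*Part 1, converse:* Mix $P^*$ with an arbitrary $P$, with weight $s$, by appending a coin to $V$. At $s=0$, the derivative of $a$ is $a(P)-S_\infty$. The derivative of $d$ is
$$\sum_y(P_Y(y)-P_Y^*(y))\log\frac1{P_Y^*(y)}=d(P)+D(P_Y\|P_Y^*)-S_\infty.\tag{22}$$
The derivative of $\Delta$ must be nonnegative, which says that
$$\Delta(P)\ge(1-\mu)D(P_Y\|P_Y^*).$$
Pinsker's inequality and (22) give $|d-S_\infty|=O(\sqrt\Delta)$, uniformly in $P$. Since $\mu\delta=S_\infty-d-\Delta$ and $c\le S_1$, we get
$$|\delta|=O(\sqrt\Delta),\qquad e\ge S_\infty-S_1-O(\sqrt\Delta).\tag{23}$$
Lemma 2 applies with $\mathcal P'=\mathcal P$.

*Part 2:* Take $\mu=0$, so that $\Delta=\log|\mathcal Y|-d$. The denominator defining $\gamma$ is at least $S_\infty-S_1>0$, and $P^*$ shows that $\gamma\ge1$.

Use a distribution attaining $\gamma$ in every block, with $t_j\propto\gamma^j$. Since $\delta=(\gamma-1)e$, the numbers $b_j=et_1\gamma^j$ satisfy (16). Hence $S_\infty-S_L\le et_1\le e\gamma^{1-L}$.

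For the converse, fix $\gamma'>\gamma$, and put $e_0=(S_\infty-S_1)/2$ and $A=\max|\delta|$. By compactness, there is an $\eta>0$ such that $\Delta<\eta$ implies $e\ge e_0$ and $\delta\le(\gamma'-1)e$. For every block, (16) then gives
$$b_j\le\gamma'b_{j-1}+\frac A\eta t_j\Delta_j,\qquad t_j\le\frac{b_{j-1}}{e_0}+\frac{t_j\Delta_j}\eta.$$
The first inequality and (17) imply $b_j\le(\gamma')^j(1+A/\eta)G$. Summing the second gives $1\le O(L(\gamma')^L)\,G$. Let $\gamma'\downarrow\gamma$.

*Part 3:* Using $P^*$ in all $L$ equal blocks gives $\Gamma_j\ge(1-1/L)S_\infty$. Conversely, (16) and (17) give
$$G\ge\frac{\Delta_1+(1-\mu)e_1}L.$$
In the case of part 1, the numerator is bounded away from zero by (23). In the case of part 2, it equals $S_\infty-c_1\ge S_\infty-S_1$. ∎

The case $\gamma>1$ occurs for the union channel on six letters, a channel studied in [8]. Let $V$ be uniform, and let each input equal $V$ with probability $\alpha$ and otherwise be uniform on the other five letters. Choose $\alpha\approx0.4816$ so that $\mathbb P[X_1=X_2]=6/21$. The output is then uniform, and $a\approx4.405>\log21\approx4.392$. Independent inputs cannot produce a uniform output, because for $x\ne x'$ they give $P_Y(\{x,x'\})\ge2\sqrt{P_Y(\{x\})P_Y(\{x'\})}$. Thus $S_1<S_\infty$.

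## V. Evaluation over the Binary Adder Channel

Let $Y=X_1+X_2$ with $X_k\in\{0,1\}$. Let $\mathcal P'$ be the family in which $V$ is a uniform bit and each input independently differs from $V$ with probability $q\in[0,\frac12]$. In terms of $p=2q(1-q)=\mathbb P[Y=1]$,
$$a(p)=2h\Big(\frac{1-\sqrt{1-2p}}2\Big),\qquad c(p)=a(p)-p,\qquad d(p)=h(p)+1-p.$$
The function $a$ is increasing, and $d$ is decreasing on $[\frac13,\frac12]$. They cross once in that interval, at $p^*\approx0.36236$.

**Theorem 3.** *For the binary adder channel,*
$$\lim_{L\to\infty}L^2(S_\infty-S_L)=\Lambda\triangleq2\pi^2(p^*)^2\,\frac{d'a''-a'd''}{(a'-d')^3}\bigg|_{p=p^*}.\tag{24}$$
*Every sequence of schedules with $S(t)=S_L-o(L^{-2})$ satisfies (18). In particular, its normalized feedback times obey, uniformly in $j$,*
$$t_1+\dots+t_j=\frac jL-\frac1{2\pi}\sin\frac{2\pi j}L+o(1).$$

*Proof:* *Reduction to $\mathcal P'$:* For $P\in\mathcal P$, let $\bar p=\mathbb P[Y=1]$ and $p=\min\{\bar p,\frac12\}$. We claim that
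$$a(P)\le a(p),\qquad c(P)\le c(p),\qquad d(P)\le d(p).\tag{25}$$
The reduction for $a$ and $d$ goes back to [6]. Here we need it for $c$ simultaneously.

The bound on $d$ follows from $H(Y)\le h(\bar p)+1-\bar p$, whose right side decreases for $\bar p\ge\frac13$. For the other bounds, use the series
$$h\Big(\frac{1-x}2\Big)=1-\frac1{2\ln2}\sum_{i\ge1}\frac{x^{2i}}{i(2i-1)}.\tag{26}$$
With $x^2=1-2p$, it shows that $a(p)$ is concave and $a'(p)\ge2/\ln2>1$. Thus $a(\min\{\bar p,\frac12\})$ and $c(\min\{\bar p,\frac12\})$ are concave in $\bar p\in[0,1]$. By Jensen's inequality, it suffices to treat constant $V$.

In that case, put $x_k=1-2\mathbb P[X_k=1]$, so that $x_1x_2=1-2\bar p$.

- If $\bar p\ge\frac12$, then $a(P)\le2=a(\frac12)$ and $c(P)=d(P)\le\frac32=c(\frac12)$.
- If $\bar p<\frac12$, then (26) and $x_1^{2i}+x_2^{2i}\ge2(x_1x_2)^i$ give $a(P)\le a(p)$. For fixed $\bar p$, the entropy $H(Y)$ decreases in $|P_Y(0)-P_Y(2)|=|x_1+x_2|/2$. This difference is smallest when $x_1=x_2$, which gives $c(P)\le c(p)$.

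This proves (25). Hence (15) is attained within $\mathcal P'$, and $S_\infty=a(p^*)=d(p^*)$.

*The constant:* Take $\mu=-d'(p^*)/(a'(p^*)-d'(p^*))\in(0,1)$. Then $\Delta(p)$ is strictly convex with $\Delta(p^*)=\Delta'(p^*)=0$. By (25), $\Delta\ge0$ on all of $\mathcal P$.

Within $\mathcal P'$, the condition $\Delta\to0$ forces $p\to p^*$. Since $\delta(p^*)=0$ and $\delta'(p^*)>0$, in this limit
$$\frac\Delta{\delta^2}\to\kappa\triangleq\frac{\Delta''(p^*)}{2\delta'(p^*)^2}=\frac{d'a''-a'd''}{2(a'-d')^3}\bigg|_{p=p^*},\qquad e=p-\delta\to p^*.$$
Lemma 1 applies with any constants larger than $\kappa$ and $p^*$. Lemma 2 applies with $\kappa$ and $e_0=p^*$. Together they prove (24) and (18). Summing (18) gives the feedback times. ∎

At $p^*$, the derivatives are $a'\approx3.2049$, $d'\approx-0.1847$, $a''\approx-2.821$, and $d''\approx-6.244$. These give $\Lambda\approx1.367$ bits.

For $L=2$, independent uniform inputs maximize both $a_1$ and $c_1$. Equating $\Gamma_1$ and $\Gamma_2$ then gives
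$$S_2=\frac32+\max_{0\le p\le1/2}\frac{d(p)-\frac32}{1+2(d(p)-c(p))}\approx1.5478.$$
This is the sum capacity with the single feedback round of Gaarder and Wolf, whose scheme achieves $1.5204$.

Table I lists explicit choices for small $L$, with each $q_j$ taken from a grid of step $0.01$. The schedules solve $t_{j+1}e_{j+1}=t_jp_j$, which makes all the $\Gamma_j$ equal. The last column is the upper bound $(\frac32+(L-1)\log3)/L$ on periodic schedules, obtained from $\Gamma_1$.

**Table I.** Sum rates in bits for the binary adder channel, where $S_1=1.5$ and $S_\infty\approx1.5823$.

| $L$ | $q_1,\dots,q_L$ | Schedule $t$ (rounded) | Achieved | Periodic, at most |
|---|---|---|---|---|
| 2 | .50, .24 | .416, .584 | 1.5477 | 1.5425 |
| 3 | .50, .27, .23 | .219, .384, .397 | 1.5613 | 1.5567 |
| 4 | .50, .28, .25, .23 | .133, .254, .309, .304 | 1.5676 | 1.5638 |
| 5 | .50, .28, .26, .24, .22 | .095, .181, .238, .256, .230 | 1.5712 | 1.5680 |

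The codes with $L=2$ and $L=5$ recover about 58% and 87% of the full feedback gain. At these small values of $L$, the gap is still well below $\Lambda/L^2$, so (15) should be used in place of the limit (24).

## VI. Conclusion

We have determined the $\epsilon$-capacity region of VLBF codes for Willems channels and every number of bursts. For cancellative channels with $S_1<S_\infty<\log|\mathcal Y|$, optimizing the feedback times improves the sum-rate gap from order $1/L$ to order $1/L^2$, and no VLBF code improves on that order. For the binary adder channel, the optimal bursts are frequent near the start and the end of transmission and sparse in the middle.

Our converse is asymptotic in the blocklength, and it does not supply the non-asymptotic point-to-point converse sought in [1]. The Gaussian MAC also remains open. Its feedback capacity is achieved by Ozarow's linear scheme [20], in which the transmitters share correlated estimation errors rather than decoded bits. We do not know whether a gap of order $1/L^2$ is achievable there.
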